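# One Linear Potential Suffices to Analyse Ranking Diversity on an Intransitive Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hevia Fajardo and Lehre proposed two coevolutionary algorithms that keep their opponents diverse in how they rank solutions, one with an archive and one without. They bounded the expected runtimes on the intransitive problem class $\mathrm{Bilinear}_{\alpha,\beta}$ by $O(\lambda^4n)$ and $O(\lambda^3n)$ respectively. Their analysis rests on a coevolutionary level-based theorem and, for the second algorithm, on seven overlapping phases.

We derive both theorems from one additive drift argument, using no external result except Hoeffding's inequality. We assume that the population size $\lambda$ is at least a large constant times $\ln n$, and that mutation is unbiased, flips no bit with probability at least $0.94$, and flips one bit with constant positive probability. The original hypotheses imply these assumptions. As in the original, the archives start empty, and the algorithm without an archive is analysed for $\alpha n,\beta n\notin\mathbb Z$. Each algorithm needs $O(n\lambda)$ expected generations to bring individuals of both populations within less than one bit of the saddle point. This improves both bounds by a factor of $\lambda$.

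**Keywords:** Runtime analysis · Competitive coevolution · Drift analysis · Maximin optimisation.

## 1 Introduction

A competitive coevolutionary algorithm (CoEA) judges each solution by its performance against opponents that are themselves evolving. On an intransitive game, the two populations may therefore chase each other around the optimum without approaching it. Hevia Fajardo and Lehre [6] showed that on $\mathrm{Bilinear}_{\alpha,\beta}$ this can be prevented by keeping opponents that rank solutions differently. Their Theorem 1 treats an algorithm with archives (ATS-CoEA with the update scheme DRAUS). Their Theorem 2 treats an algorithm without them (RankDivCoEA).

We give a short proof of both theorems. It rests on two observations.

First, progress can be described by a single list of sets, each consisting only of predators or only of prey. Each set has a quota, and once the earlier sets hold their quotas, selection favours the next one. A potential that is linear in the share of the first unfilled set then handles the discovery, growth and retention of all sets at once (Lemma 1).

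Second, the populations of RankDivCoEA need not be shown to balance around one half. Lower bounds on shares are enough, and one inequality supplies all of them (Lemma 4). The seven phases then reduce to the order of the list.

Under the assumptions given in the abstract (Assumption 1 below), Section 5 proves $O(\lambda^3n)$ for ATS-CoEA, with a generation counted as $\lambda^2$ evaluations as in [6]. This holds for all tournament and competition sizes $k,\ell\ge2$. Section 6 proves $O(\lambda^2n)$ for RankDivCoEA when $\alpha n,\beta n\notin\mathbb Z$.

## 2 Related Work

**Runtime Analysis on Bilinear.** Lehre [10] introduced the problem, together with a level-based theorem whose levels are sets of predator–prey pairs. Variants of the problem were studied in [5,7].

The closest work is [6], and we know of no other proof of its theorems. We retain several of its ideas: archives have at most three members, an incomplete archive drives the search towards a missing ranking, and the diversity mechanism protects minorities. We also follow the order in which it lets the populations cross the saddle point. None of its lemmas is assumed. Our comparison refers to the proofs as outlined in [6]; we have not consulted its supplementary material.

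**Level-Based Analysis.** The level method for non-elitist populations is due to Lehre [9] and was sharpened in [1,2,3]. Lemma 1 is an elementary variant of it. Its potential is the linear part of the potentials in [1,10], with weights that depend on the level. The weights make the exponential part of those potentials unnecessary. The final step is the additive drift argument of He and Yao [4]. Doerr and Kötzing [3] point out that additive drift gives a crude linear bound for multiplicative growth, and that bound is sufficient here.

## 3 Preliminaries

Predators and prey come from two separate copies $\mathcal X,\mathcal Y$ of $\{0,1\}^n$, where $n\ge2$. We write $\|x\|$ for the number of 1-bits in $x$. A *layer* consists of all predators, or all prey, with a given number of 1-bits. Two layers in the same copy are *adjacent* if these numbers differ by one.

**Mutation Operator.** Mutation draws $j$ with probability $r_{(j)}$ and flips a uniformly random set of $j$ bits.

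**Assumption 1.** *We have $r_{(0)}\ge0.94$, the probability $r_{(1)}>0$ is constant, and $\lambda\ge c\ln n$ for a sufficiently large constant $c$.*

Theorem 1 of [6] requires $r_{(0)}^2>6/(8-\sqrt2)>0.9$, and Theorem 2 of [6] requires $r_{(0)}^2>0.9$. Both also impose our conditions on $r_{(1)}$ and $\lambda$, so the hypotheses of either theorem imply Assumption 1. We make this assumption throughout. The constant $c$ and all hidden constants depend only on $r_{(1)}$.

**Algorithmic Description.** Both algorithms keep populations $P_t\in\mathcal X^\lambda$ and $Q_t\in\mathcal Y^\lambda$, with arbitrary $P_0,Q_0$. All $2\lambda$ offspring are created independently, each by selecting a parent and mutating it. Samples are uniform and with replacement. We state the rules for predators, who maximise the payoff $g$. The prey follow the same rules with roles exchanged and payoff $-g$.

*ATS-CoEA with DRAUS* also keeps archives $V\subseteq\mathcal X$ and $W\subseteq\mathcal Y$, initially empty. Generation $t$ begins by scanning $P_t$. A predator $x$ is added to $V$ if, for some $y_1,y_2\in Q_t$, no current member of $V$ gives $g(\cdot,y_1)-g(\cdot,y_2)$ the same sign ($-$, $0$ or $+$) as $x$ does. To select a parent, the algorithm samples $k\ge2$ predators from $P_t$ and $\ell\ge2$ prey from $W$. The *score* of a predator is its smallest payoff against the sampled prey. The highest score wins, with ties broken uniformly.

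*RankDivCoEA* selects a parent as follows.

1. Sample $x_1,x_2,x_3$ from $P_t$ and $y_1,y_2$ from $Q_t$.
2. While $g(x_i,y_1)=g(x_i,y_2)$ for both $i=1,2$, flip a random bit in a local copy of $y_1$ or $y_2$.
3. Let $s_i=\operatorname{sign}(g(x_i,y_1)-g(x_i,y_2))$. If $s_1\ne s_2$, select $x_1$ when $s_1\neq s_3$, and $x_2$ otherwise. If $s_1=s_2$, select whichever of $x_1,x_2$ has the higher score against $y_1,y_2$, preferring $x_1$ in a tie.

**Problem Definition.** For $\alpha,\beta\in(0,1)$,
$$\mathrm{Bilinear}_{\alpha,\beta}(x,y)=\|y\|(\|x\|-\beta n)-\alpha n\|x\|=uv-\alpha\beta n^2,$$
where $u=\|x\|-\beta n$ and $v=\|y\|-\alpha n$ are the *coordinates* of $x$ and $y$. The algorithms only compare payoffs, so we take $g=uv$. We define four nonempty *classes*, indexed modulo 4:
$$C_0=\{v<0\},\qquad C_1=\{u>0\},\qquad C_2=\{v>0\},\qquad C_3=\{u<0\}.$$

Exchanging the roles of the players and complementing the former predators maps $(u,v)$ to $(v,-u)$. This gives another instance of the problem, preserves both algorithms, and shifts the class indices by one. We call this symmetry *rotation*.

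### 3.1 A Level Lemma

Let $A$ be a set of predators or a set of prey. We write $\gamma_t(A)$ for the fraction of the corresponding population that lies in $A$ in generation $t$. We write $p_{\rm sel}(A)$ for the probability that a parent selected from that population lies in $A$.

A *level* is such a set together with a *quota* $\theta\in[1/100,1]$. The quota is $1/100$ unless stated otherwise. The level is *filled* if $\gamma_t(A)\ge\theta$, and *favoured* if
$$p_{\rm sel}(A)\ge1.08\min\{\gamma_t(A),\theta\}.$$
To show that a level is favoured, it suffices to bound $p_{\rm sel}(A)$ from below by an increasing function of $\gamma=\gamma_t(A)$ that is at least $1.08\gamma$ on $[0,\theta]$.

**Lemma 1.** *Let $A_1,\dots,A_m$ be levels with quotas $\theta_1,\dots,\theta_m$, where $m\le2n+2$. Let $z_1,\dots,z_m\in(0,1]$ satisfy $\sum_j1/z_j=O(n\log n)$. Let $J_t$ be the index of the first unfilled level in generation $t$, or $m+1$ if there is none. Let $\tau$ be a stopping time such that, whenever $t<\tau$, the index $j=J_t$ is at most $m$ and*

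- **(L1)** *the levels $A_1,\dots,A_j$ are favoured in generation $t$;*
- **(L2)** *for some $i<j$, mutation takes each member of $A_i$ into $A_j$ with probability at least $z_j$.*

*Then, from any starting state, $\mathbb E[\tau]=O(n\lambda)$. Moreover, $J_0\le J_1\le\dots\le J_\tau$ with probability at least $1/2$.*

*Proof.* Put $w_j=100(\lambda+1/z_j)$ and $M=\sum_jw_j=O(n\lambda)$. Define the potential
$$Z_t=\sum_{i<J_t}w_i+w_{J_t}\gamma_t(A_{J_t})\in[0,M],$$
with $Z_t=M$ if $J_t=m+1$. Condition on the history up to a generation $t<\tau$, and let $j=J_t$. Then $\lambda\gamma_{t+1}(A_i)$ is binomial with $\lambda$ trials and some success probability $\pi_i$. Since $0.94\cdot1.08>1.01$, condition (L1) gives
$$\pi_i\ge r_{(0)}\,p_{\rm sel}(A_i)\ge1.01\min\{\gamma_t(A_i),\theta_i\}\qquad(i\le j).\tag{1}$$

*The current level grows.* If $\gamma_t(A_j)>0$, then $1/\lambda\le\gamma_t(A_j)<\theta_j$, and (1) gives $\pi_j-\gamma_t(A_j)\ge1/(100\lambda)$. If $\gamma_t(A_j)=0$, then $\pi_j\ge z_j/100$, because the level $A_i$ in (L2) is filled and favoured. In both cases,
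$$Z':=\sum_{i<j}w_i+w_j\gamma_{t+1}(A_j)\quad\text{satisfies}\quad\mathbb E[Z']\ge Z_t+1.$$

*Earlier levels stay filled.* For $i<j$, (1) gives $\pi_i\ge\theta_i+10^{-4}$. By Hoeffding's inequality [8], the mean of $\lambda$ independent Bernoulli variables falls $\varepsilon$ or more below its expectation with probability at most $e^{-2\varepsilon^2\lambda}$. Hence
$$\Pr[J_{t+1}<j]\le\rho:=m\,e^{-2\lambda/10^8}.$$
Since $mM=O(n^2\lambda)$ and $\lambda\ge c\ln n$, we have $\rho M\le1/4$ for large enough $c$.

If $J_{t+1}\ge j$, then $Z_{t+1}\ge Z'$, and in any case $Z_{t+1}\ge Z'-M$. The drift of $Z_t$ is therefore at least $1-\rho M\ge1/2$. Summing the drift up to time $\min\{\tau,s\}$ gives $\frac12\mathbb E[\min\{\tau,s\}]\le M$ for every $s$, so $\mathbb E[\tau]\le2M$. Finally, the probability that $J_t$ decreases by time $\tau$ is at most $\sum_t\rho\Pr[t<\tau]\le2\rho M\le1/2$. ∎

A *chain* is a sequence $B_1\supsetneq B_2\supsetneq\cdots$ of nonempty unions of layers in which each layer of $B_{j-1}\setminus B_j$ is adjacent to a layer of $B_j$. It has at most $n+1$ members.

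Chains satisfy (L2) automatically. Mutation takes a string with $s$ ones to a prescribed adjacent layer with probability at least
$$z(s)=r_{(1)}\max\{1,\min\{s,n-s\}\}/n,$$
and leaves it unchanged with probability $r_{(0)}\ge z(s)$. So for $j\geq 2$, it takes each member of $B_{j-1}$ into $B_j$ with probability at least $z_j:=\min z(s)$, where the minimum is over the layers of $B_{j-1}\setminus B_j$. Each layer is dropped at most once, so
$$\sum_j1/z_j\le\sum_{s=0}^n1/z(s)=O(n\log n).$$
We always use these values for chains. For a level that is always filled before $\tau$, we set $z_j=1$.

## 4 Which Levels Does a Diverse Archive Favour?

An archive with opponents on both sides of the saddle point pulls the other population towards that point.

**Lemma 2.** *In ATS-CoEA, suppose that $W$ consists of two prey with coordinates $v_-<0<v_+$, and possibly a third with coordinate $0$. Let $F(x)=\min\{uv_-,uv_+\}$. The nonempty sets $\{x:F(x)\ge f\}$, $f\in\mathbb R$, form a chain from $\mathcal X$ to a subset of $\{|u|<1\}$, and all of them are favoured.*

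*Proof.* As a function of $u$, $F$ is concave, strictly increasing for $u\le0$, and strictly decreasing for $u\ge0$. Its maximal layers therefore have $|u|<1$, and every other layer has a neighbour with larger $F$. This gives the chain.

Let $A$ be one of its sets, and let $\gamma=\gamma_t(A)$. It is an interval of layers. The predators below it have $u<0$, and those above it have $u>0$. Let $a$ and $b$ be their respective fractions, so that $a+b=1-\gamma$. We distinguish the possible samples from $W$.

- *Both $v_-$ and $v_+$ occur.* This has probability at least $2/9$. The score is $F$, so the winner is in $A$ with probability $1-(1-\gamma)^k\ge\gamma$.
- *Exactly one of them occurs.* If it is $v_-$, the score is $uv_-$ or $\min\{0,uv_-\}$, so members of $A$ strictly beat all predators above $A$. The winner is then in $A$ with probability at least $h(b)$, where $h(s)=(s+\gamma)^k-s^k$. The equally likely case $v_+$ gives $h(a)$. Since $h$ is convex on $[0,\infty)$, the average is at least
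$$h\Big(\frac{1-\gamma}2\Big)=\frac{(1+\gamma)^k-(1-\gamma)^k}{2^k}\ge k2^{1-k}\gamma.$$
- *Neither occurs.* All scores are zero, and the winner is in $A$ with probability $\gamma$.

Since $k2^{1-k}\le1$, we obtain
$$p_{\rm sel}(A)\ge\tfrac29\big(1-(1-\gamma)^k\big)+\tfrac79k2^{1-k}\gamma,$$
which is increasing in $\gamma$. For $\gamma\le1/100$ and $K=\min\{k,5\}$, we have $1-(1-\gamma)^k\ge K\gamma-\binom K2\gamma^2\ge0.98K\gamma$. The number $\frac29K+\frac79k2^{1-k}$ equals $\frac{11}9,\frac54,\frac{23}{18}$ for $k=2,3,4$, and exceeds $\frac{10}9$ for $k\ge5$. As $0.98\cdot\frac{10}9>1.08$, the level is favoured. ∎

## 5 Runtime with an Archive

For prey with coordinates $v_1,v_2$, we have $g(x,y_1)-g(x,y_2)=u(v_1-v_2)$. Hence DRAUS adds $x$ to $V$ exactly when no member of $V$ has the same sign of $u$, and either $V$ is empty or $Q_t$ meets two layers. The same holds for $W$ with roles exchanged. Each archive thus has at most one member of each sign, and never loses a member. We call a class *archived* if one of its members is in an archive.

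**Lemma 3.** *If $C_i$ is archived, then $C_{i-1}$ is archived after $O(n\lambda)$ further generations in expectation.*

*Proof.* By rotation, let $i=0$, so that $W$ contains a prey with coordinate $v_-<0$. Take as levels the chain of sets $\{\|x\|\le s\}$ from $\mathcal X$ down to $C_3$.

While $P_t$ does not meet $C_3$, the last level is unfilled and all predators have $u\ge0$. The sample from $W$ contains $v_-$ with probability at least $1-(2/3)^2=5/9$. In that case the score is $uv_-$, and the winner has the fewest ones in its tournament. So a level with share $\gamma$ has $p_{\rm sel}\ge\frac59\gamma(2-\gamma)$, and is favoured. By Lemma 1, applied from generation 1, the first time $\tau\ge1$ at which $P_\tau$ meets $C_3$ has expectation $O(n\lambda)$.

For $t\ge1$, condition on the earlier generations, on $P_t$, on $Q_t(1)$, and on the parent of $Q_t(2)$. This determines whether $\tau=t$. Either flipping no bit or flipping one bit is certain to put $Q_t(2)$ in a different layer from $Q_t(1)$. Thus $Q_\tau$ meets two layers with probability at least $r_{(1)}$, and in that case $C_3$ is archived. Otherwise we repeat the argument, for at most $1/r_{(1)}$ attempts in expectation. ∎

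**Theorem 1.** *Let $\alpha,\beta\in(0,1)$ and $k,\ell\ge2$, and let Assumption 1 hold. After $O(n\lambda)$ expected generations, ATS-CoEA with DRAUS and initially empty archives has a pair in $P_t\times Q_t$ with $|u|<1$ and $|v|<1$. In particular, if $\alpha n,\beta n\in\mathbb Z$, then*
$$T=\min\{\lambda^2t:\ \exists(x,y)\in P_t\times Q_t,\ \|x\|=\beta n,\ \|y\|=\alpha n\}$$
*satisfies $\mathbb E[T]=O(\lambda^3n)$.*

*Proof.* The first update puts $P_0(1)$ and $Q_0(1)$ into the archives. If both have coordinate zero, we are done. Otherwise some class is archived. By three applications of Lemma 3, all four classes are archived after $O(n\lambda)$ expected generations.

From then on, Lemma 2 and its rotation give a fixed chain of predator levels and a fixed chain of prey levels, all favoured in every generation. List one chain after the other. The first member of each is the whole space and is always filled. By Lemma 1, all levels are filled simultaneously after $O(n\lambda)$ expected generations. The last level of each chain supplies the required pair. ∎

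This contains Theorem 1 of [6], whose target set is nonempty only when $\alpha n,\beta n\in\mathbb Z$.

## 6 Runtime Without an Archive

We now consider RankDivCoEA with $\alpha n,\beta n\notin\mathbb Z$, so every individual belongs to a class. An *inner segment* of a class is a nonempty set consisting of those members whose coordinate has absolute value at most some bound. The inner segments of $C_i$ form a chain from $C_i$ to its innermost layer $I_i$. The layers $I_i$ and $I_{i+2}$ are adjacent.

### 6.1 One Inequality for Selection

**Lemma 4.** *In every generation and for every $i$:*

- *(a) the class $C_i$ with quota $3/7$ is favoured;*
- *(b) if $\gamma_t(C_{i-1})\ge3/7$, then every inner segment of $C_i$ with quota $1/100$ is favoured.*

*Proof.* By rotation, let $i=1$. Since no coordinate is zero, the loop in step 2 flips one bit if the sampled prey have equal coordinates, and does nothing otherwise. Afterwards their coordinates $v_1,v_2$ differ, and every coordinate that was originally sampled is still present. In particular, two predators receive the same sign in step 3 exactly when they lie in the same class.

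Let $A$ be an inner segment of $C_1$, and put $\gamma=\gamma_t(A)$ and $p=\gamma_t(C_1)$. Let $q=1-(1-\gamma_t(C_0))^2$ be the probability that the originally sampled prey include a member of $C_0$. The parent lies in $A$ in each of three disjoint events:

- Both $x_1$ and $x_2$ lie in $A$.
- One of them lies in $A$, while the other and $x_3$ lie in $C_3$.
- One of them lies in $A$, the other lies in $C_1\setminus A$, and the originally sampled prey include a member of $C_0$. Here the score $u\min\{v_1,v_2\}$ is strictly decreasing in $u>0$.

Therefore
$$p_{\rm sel}(A)\ge\gamma^2+2\gamma(1-p)^2+2q\gamma(p-\gamma).\tag{2}$$

For (a), take $A=C_1$, so that $p=\gamma$. The bound becomes $\gamma(2-3\gamma+2\gamma^2)$, whose derivative $2-6\gamma+6\gamma^2$ is positive. For $\gamma\le3/7$, the bracket is at least $53/49>1.08$.

For (b), we have $q\ge33/49>2/3$. Completing the square in (2) gives
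$$p_{\rm sel}(A)\ge\gamma\Big(\tfrac{10}9+2\big(p-\tfrac23\big)^2-\tfrac\gamma3\Big)\ge\gamma\Big(\tfrac{10}9-\tfrac\gamma3\Big).$$
The last expression is increasing on $[0,1]$ and is at least $1.08\gamma$ for $\gamma\le1/100$. ∎

### 6.2 Runtime Analysis

The last phase in [6] is written with the target $\|x\|=\beta n$, $\|y\|=\alpha n$, which has to be rounded when these numbers are not integers. We reach all four roundings at once, which covers every choice. They include a maximin-optimal pair, since each player's worst-case payoff strictly decreases with the distance from the saddle point on either side.

**Theorem 2.** *Let $\alpha,\beta\in(0,1)$ with $\alpha n,\beta n\notin\mathbb Z$, and let Assumption 1 hold. After $O(n\lambda)$ expected generations, and hence $O(\lambda^2n)$ expected evaluations, RankDivCoEA simultaneously has predators with $\lfloor\beta n\rfloor$ and $\lceil\beta n\rceil$ ones, and prey with $\lfloor\alpha n\rfloor$ and $\lceil\alpha n\rceil$ ones.*

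*Proof.* Some predator class and some prey class each hold at least half of their population. Their indices are consecutive modulo 4, so by rotation we may assume that they are $C_0$ and $C_1$.

Let $\mathcal S_i$ be the possibly empty list of proper inner segments of $C_i$, in decreasing order. Give the classes quota $3/7$ and the proper segments quota $1/100$, and consider the list
$$C_0,\quad C_1,\quad\mathcal S_1,\quad C_3,\quad\mathcal S_0,\quad C_2,\quad\mathcal S_2,\quad\mathcal S_3.$$
It has $m=2n+2$ levels, and $J_0\ge3$. Let $\tau$ be the first time at which $J_t\le2$ or $J_t=m+1$.

Condition (L1) follows from Lemma 4, because $C_{i-1}$ precedes $\mathcal S_i$ for every $i$. Condition (L2) holds for the members of $\mathcal S_i$, because $C_i$ precedes $\mathcal S_i$ and together they form a chain. It holds for $C_3$ and $C_2$ with $z_j=r_{(1)}/n$, because the earlier levels $I_1$ and $I_0$ are adjacent to $I_3\subseteq C_3$ and $I_2\subseteq C_2$ respectively. In total, $\sum_j1/z_j=O(n\log n)$.

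By Lemma 1, $\mathbb E[\tau]=O(n\lambda)$, and with probability at least $1/2$ the index $J_t$ never decreases up to time $\tau$. In that case $J_\tau=m+1$, so $I_0,\dots,I_3$ are all occupied. Otherwise we restart the argument from the current populations, for at most two attempts in expectation.

Finally, the loop in step 2 runs at most once per offspring, so a generation uses $O(\lambda)$ evaluations. ∎

Since $\alpha\beta(1-\alpha)(1-\beta)<1$, this implies the bound $O\big(n\lambda^3-n\lambda\ln(\alpha\beta(1-\beta)(1-\alpha))\big)$ in Theorem 2 of [6].

## 7 Conclusions

Both runtime theorems of [6] follow from one linear potential, once the levels are taken to be sets of predators or of prey and are listed in a suitable order. The argument saves a factor of $\lambda$ in each bound. It is uniform in $\alpha$ and $\beta$, needs no upper bound on $\lambda$, and covers all $k,\ell\ge2$ for ATS-CoEA.

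We have not optimised the constants, and the value of $c$ given by the proof is very large. We do not claim that the dependence on $\lambda$ is tight. RankDivCoEA with integral $\alpha n$ or $\beta n$ remains outside our analysis, as it does in [6].
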